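# A Short Proof of the Voting Bounds for Evidence Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

*An evidence tree stores a histogram of training labels in each leaf. An image can be classified by letting the leaves reached by its descriptors vote with their majority labels ("voting decisions") or with their whole histograms ("voting evidence"). Martínez-Muñoz, et al. bounded the error of both rules in a two-class model that treats all votes as independent trials. We prove the same bounds in that model, with the same constants, by multiplying random signs and counting outcomes. No case analysis or cited concentration inequality is needed. The bound for decisions requires the leaf-error parameter to be at most 1/2, a condition that the original proof leaves implicit. We also prove that, in this model, voting evidence never has the larger error rate, a conclusion originally drawn from a plot of the bounds. Finally, we show that independence is essential. If the labels in a leaf share one routing of the descriptor, both the evidence bound and the comparison can fail, and we prove a replacement bound.*

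## 1. Introduction

Many recognition systems classify an image by pooling a large number of weak local predictions. A basic design question is whether each prediction should be rounded to a class label before it is pooled. Martínez-Muñoz, et al. [6] found that, for random forests applied to keypoint descriptors, it is better not to round. They explained this with a model that yields one exponential error bound for voting decisions and another for voting evidence (their Propositions 1 and 2).

Their argument has four steps. A lemma computes the effect of uninformative descriptors. For each rule, the ways in which a vote can be correct are then enumerated and their probabilities collected. The Chernoff bound is cited to turn these probabilities into error bounds. Finally, the bounds are compared numerically for one choice of sample sizes. Rules for combining leaf statistics have been studied further, for example by Busch, et al. [2], but we know of no other proof of these results.

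In this paper, we write each vote as a product of two independent signs, one for the routing of the descriptor and one for the training of the leaf. Each enumeration becomes a single multiplication, and a two-sentence count replaces the Chernoff bound. A further short argument compares the error rates themselves, which a comparison of upper bounds cannot do.

The ingredients are classical. The count is the textbook proof of probability amplification [9]. Multiplying the means of signs is standard in the study of broadcasting on trees [3, 7]. The optimality of majority voting is a case of the Neyman–Pearson lemma; Shapley and Grofman [8] treat it for juries. Boland, et al. [1] compare direct and two-stage majorities. Our identity (4) is a summed form of the known recursion for the accuracy of a jury (see [4]). The work closest to our comparison is that of Evans, et al. [3], who show that replacing a broadcast tree by disjoint root-to-leaf paths can only help in recovering the root. The non-strict form of our Proposition 3 can also be deduced from their theorem. Our contribution is the short, direct treatment of the model of [6], together with a delimitation of its scope. Propositions 1–3 use none of these works as a black box.

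Sec. 2 states the model and gives the complete proof of both bounds. Sec. 3 compares the two rules. Sec. 4, on which the earlier sections do not depend, shows that the hypotheses cannot be dropped. Sec. 5 concludes.

## 2. Mathematical Model

We use the model of [6], beginning with a single tree. There are two classes, an image has $d$ descriptors, and each leaf has a true class and holds $C$ training labels. A descriptor is informative with probability $\pi$. Its class agrees with the true class of its leaf with probability $\frac12+\gamma$ if it is informative, where $0\le\gamma\le\frac12$, and with probability $\frac12$ otherwise. We break ties by independent fair coins.

Call a $\pm1$ random variable a *sign*, and call its mean its *bias*. Coding agreement as $+1$, define three signs:

- $R$ records whether the leaf reached by a test descriptor has the class of the image as its true class.
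- $Z$ records whether a training label in that leaf agrees with the leaf's true class.
- $L$, the majority of $C$ independent copies of $Z$, records whether the leaf's decision agrees with its true class.

Both $R$ and $Z$ have bias
$$a=\pi\cdot2\gamma+(1-\pi)\cdot 0=2\pi\gamma .$$
The bias of $L$ is $1-2\epsilon_0$, where $\epsilon_0\le\frac12$ is the probability that a leaf is mislabeled. Training noise has the same law in every leaf and is independent of the test descriptor, so $R$ is independent of $Z$ and of $L$.

With two classes, two disagreements cancel. Hence a decision is correct exactly when $RL=1$, and a unit of evidence is correct exactly when $RZ=1$. The proofs in [6] treat these votes as follows, and so do we.

**Independent trials.** The error rate $\epsilon_{vd}$ of voting decisions is the probability that the majority of $d$ independent copies of $RL$ is $-1$. The error rate $\epsilon_{ve}$ of voting evidence is the same probability for $dC$ independent copies of $RZ$.

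**Lemma 1.** The sum of $n$ independent signs of bias $b\ge0$ is nonpositive with probability at most $\exp[-nb^2/2]$.

**Proof:** Put $p=\frac{1+b}{2}\ge q=\frac{1-b}{2}$, so that a sequence with $k\le n/2$ plus signs has probability $p^kq^{n-k}\le(pq)^{n/2}$. There are at most $2^n$ such sequences, so their total probability is at most $(4pq)^{n/2}=(1-b^2)^{n/2}\le\exp[-nb^2/2]$. □

In particular, taking $n=C$ and $b=a$ gives
$$\epsilon_0\le\exp[-2C(\pi\gamma)^2].\tag{1}$$

**Proposition 1.** Under independent trials, for every $\epsilon$ with $\epsilon_0\le\epsilon\le\frac12$,
$$\epsilon_{vd}\le\exp[-2d(\pi\gamma(1-2\epsilon))^2].\tag{2}$$

**Proof:** Apply Lemma 1 with $n=d$ and $b=E[R]\,E[L]=a(1-2\epsilon_0)\ge2\pi\gamma(1-2\epsilon)\ge0$. □

**Proposition 2.** Under independent trials,
$$\epsilon_{ve}\le\exp[-8dC(\pi\gamma)^4].\tag{3}$$

**Proof:** Apply Lemma 1 with $n=dC$ and $b=E[R]\,E[Z]=4(\pi\gamma)^2$. □

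This proves both bounds of [6]. In (2), $\epsilon$ may be the exact leaf error. It may also be the right side of (1), as in [6], whenever that value is at most $\frac12$. The original proof needs the same condition in order to apply the Chernoff bound to a nonnegative margin.

The model represents a forest of $T$ trees by $T$ times as many independent votes. Replacing $d$ by $dT$ therefore gives the forest versions of (2) and (3), and likewise of Proposition 3 below.

## 3. Comparison of the Two Rules

The two bounds can be compared in one line. For the choice $\epsilon=\exp[-Ca^2/2]$, the condition $\epsilon\le\frac12$ gives
$$Ca^2\ge2\ln2>1\ge(1-2\epsilon)^2 .$$
Multiplying by $da^2/2$ shows that (3) is the smaller bound.

To compare the error rates themselves, let $X_1,X_2,\ldots$ be independent signs of bias $b\in[0,1]$. Put $S_j=X_1+\cdots+X_j$, with $S_0=0$ and $\operatorname{sgn}0=0$. The majority of $n$ of these signs has bias
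$$M_n(b)=E[\operatorname{sgn}S_n].$$
This function is strictly increasing. Indeed, we can raise $b$ by independently turning minus signs into plus signs, which never hurts the majority and sometimes helps it.

**Lemma 2.** (i) If $f:\{\pm1\}^n\to[-1,1]$ satisfies $f(-x)=-f(x)$, then $E[f(X_1,\ldots,X_n)]\le M_n(b)$.

(ii) We have
$$M_n(b)=b\sum_{j=0}^{n-1}P[S_j=0]=b\sum_{0\le2k<n}\binom{2k}{k}\left(\frac{1-b^2}{4}\right)^k.\tag{4}$$

**Proof:** (i) Write $E[f]=\frac12\sum_xf(x)\,(P[x]-P[-x])$. The difference $P[x]-P[-x]$ is nonnegative when $\sum_ix_i\ge0$ and nonpositive when $\sum_ix_i\le0$. So $f(x)=\operatorname{sgn}\sum_ix_i$ maximizes every term.

(ii) The sign of the running sum changes only on leaving or entering a tie:
$$\operatorname{sgn}S_{j+1}-\operatorname{sgn}S_j=X_{j+1}\mathbf 1[S_j=0]+X_{j+1}\mathbf 1[S_{j+1}=0].$$
The first term has mean $b\,P[S_j=0]$ by independence. The second has mean zero, because a tied sequence and its negative are equally likely. Summing over $j$ gives (4). □

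**Proposition 3.** Under independent trials, $\epsilon_{ve}\le\epsilon_{vd}$. The inequality is strict if $C\ge3$ and $0<\pi\gamma<\frac12$.

**Proof:** Since $1-a^4\ge1-a^2$, comparing terms in (4) gives $M_C(a^2)\ge aM_C(a)$. If $C\ge3$ and $0<a<1$, the term $k=1$ makes this strict.

Now split the $dC$ evidence votes into $d$ blocks of size $C$ and take the majority of the block majorities. This rule has bias $M_d(M_C(a^2))$. Averaged over its tie-breaking coins, it is a function to which Lemma 2(i) applies. Since $RL$ has bias $aM_C(a)$,
$$1-2\epsilon_{ve}=M_{dC}(a^2)\ \ge\ M_d\big(M_C(a^2)\big)\ \ge\ M_d\big(aM_C(a)\big)=1-2\epsilon_{vd}.$$
Strictness carries over because $M_d$ is strictly increasing. □

## 4. Scope of the Model

### 4.1. The Condition on the Leaf Error

Bound (2) can fail if $\epsilon$ is the right side of (1) and exceeds $\frac12$. Take $C=1$ and $a=2/\sqrt d$, and let $d\to\infty$. Then $\epsilon=e^{-2/d}\to1$, so the right side of (2) tends to $e^{-2}$. However, the sum of the $d$ votes has mean $4$ and variance asymptotic to $d$. By the central limit theorem, $\epsilon_{vd}\to\frac12>e^{-2}$.

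### 4.2. The Independence of the Evidence

Treating the evidence as $dC$ independent trials is an idealization. In an actual tree, a descriptor is routed once and collects all $C$ labels in its leaf. This suggests a *shared routing* model, in which the evidence total is
$$\sum_{i=1}^{d}R_i\,(Z_{i1}+\cdots+Z_{iC}),\tag{5}$$
where all the $R_i$ and $Z_{ij}$ are independent signs of bias $a$. Let $\epsilon_{ve}^*$ be the error rate of classifying by the sign of (5). The error rate $\epsilon_{vd}$ is unchanged. Neither Proposition 2 nor Proposition 3 extends to $\epsilon_{ve}^*$.

For Proposition 2, take $d=1$, $C=40$ and $\pi\gamma=0.4$. The two rules coincide, so $\epsilon_{ve}^*=\frac12(1-a(1-2\epsilon_0))\ge0.1$. The right side of (3) is $e^{-8.192}<0.0003$.

For Proposition 3, take $d=C=3$ and let $q=\frac{1-a}{2}\to0$. A decision is wrong with probability $\delta=q+(1-2q)\epsilon_0=q+3q^2+O(q^3)$, so
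$$\epsilon_{vd}=3\delta^2-2\delta^3=3q^2+16q^3+O(q^4).$$
Voting evidence errs when at least five of its nine votes are wrong. If exactly one $R_i$ is $-1$, this requires at least two wrong labels among the six in the other leaves, and its conditional probability is $15q^2+O(q^3)$. If no $R_i$ is $-1$, the conditional probability is $O(q^5)$. If two or three are, it is $1-O(q^2)$. Hence
$$\epsilon_{ve}^*=3q\cdot15q^2+3q^2(1-q)+q^3+O(q^4)=3q^2+43q^3+O(q^4),$$
which exceeds $\epsilon_{vd}$ for all small $q>0$.

Bound (3) does survive if its exponent is divided by $1+Ca^2$.

**Proposition 4.** Under shared routing,
$$\epsilon_{ve}^*\le\exp\left[-\frac{8dC(\pi\gamma)^4}{1+4C(\pi\gamma)^2}\right].$$

**Proof:** Hoeffding's lemma [5] states that $E[e^{sX}]\le\exp[sE[X]+s^2/2]$ for every real $s$ and every random variable $X$ with values in $[-1,1]$. Apply it to each $Z_{ij}$ given $R_i$, and then to $R_i$:
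$$E\big[e^{-tR_i\sum_jZ_{ij}}\big]\le E\big[e^{-tCaR_i+Ct^2/2}\big]\le\exp\left[-tCa^2+\tfrac12t^2C(1+Ca^2)\right].$$
For $t\ge0$, Markov's inequality and independence bound the probability that (5) is nonpositive by the $d$-th power of the right side. Take $t=a^2/(1+Ca^2)$. □

## 5. Conclusion

In the two-class, independent-trials model of [6], every vote is a product of two independent signs. Both error bounds follow from this observation and one count, with the bound for decisions holding for $\epsilon_0\le\epsilon\le\frac12$. In the same model, voting evidence is never worse than voting decisions. That conclusion depends on the independence assumption: under shared routing, voting decisions can be strictly better, and Proposition 4 takes the place of the original evidence bound.
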